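\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\OO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Plain Gradient Projection with Proximal Ascent\\ Attains the Optimal Rate for Nonconvex-Concave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating gradient projection (AGP) makes one projected descent step and one ascent step per iteration. Its published complexity is $\OO(\eps^{-4})$ for nonconvex-concave and $\OO(\eps^{-3})$ for nonconvex-linear minimax problems. The methods that reach $\OO(\eps^{-5/2})$ add momentum, proximal centers or inner loops. We show that AGP itself is accelerated by a different choice of constant step sizes. We allow general smooth coupling and convex constraints on both variables. Unless the objective is linear in the maximization variable, we assume that smoothness and concavity persist outside the feasible set in one of the variables.

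In the strongly concave case we prove global convergence under three step-size conditions. For gradient ascent steps and ill-conditioned problems, these conditions are necessary up to absolute constants. For concave problems with a bounded dual set, AGP then finds an $\eps$-stationary point in $\OO(\eps^{-5/2})$ iterations with proximal ascent steps, and in $\OO(\eps^{-5/2}+L_{22}\eps^{-3})$ iterations with gradient ascent steps, where $L_{22}$ is the dual smoothness constant. A restarted version of the proximal variant keeps the rate $\OO(\eps^{-5/2})$ without knowing any problem constant. On nonconvex-linear problems the proximal step is a single projection, and we prove a matching lower bound for all deterministic algorithms on this class.
\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{P}
\min_{x\in\X}\max_{y\in\Y}f(x,y),\tag{P}
\end{equation}
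where $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ are nonempty closed convex sets and $f:\R^n\times\R^m\to\R$ is continuously differentiable. No convexity in $x$ is assumed. The problem is nonconvex-strongly concave (NC-SC), nonconvex-concave (NC-C) or nonconvex-linear (NC-L) when $f(x,\cdot)$ is strongly concave, concave or affine, respectively. Minimizing the largest of several smooth losses, as in robust learning over multiple domains, is an NC-L problem.

The simplest method for \eqref{P} alternates a projected gradient step in $x$ with an ascent step in $y$. For convex-concave problems, alternation is known to help. It conserves an energy in unconstrained bilinear games \cite{Bailey} and improves the rate on strongly convex-strongly concave problems \cite{ZWLG,Lee}. Recent work obtains an $\OO(1/T)$ rate for constrained problems with bilinear coupling \cite{Nan,Tyurin}.

For nonconvex problems the guarantees are weaker. Gradient descent-ascent has complexity $\OO(\kappa^2\eps^{-2})$ on NC-SC problems with condition number $\kappa$ \cite{LinGDA}. That analysis uses a step-size ratio of order $\kappa^2$, although a ratio of order $\kappa$ suffices locally \cite{LiLocal}. For NC-C problems, the AGP algorithm of Xu et al.\ \cite{XuAGP} subtracts a small quadratic in $y$ and needs $\OO(\eps^{-4})$ iterations. Li et al.\ \cite{LiTight} show that this order is tight under their step-size conditions. With a proximal ascent step, the bounds are $\tilde\OO(\eps^{-4})$ for NC-C problems \cite{Lu} and $\OO(\eps^{-3})$ for NC-L problems \cite{PanNL}.

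Better rates have come from more elaborate algorithms. Multi-loop accelerated methods achieve $\tilde\OO(\eps^{-5/2})$ \cite{LinOpt,Ostrovskii}, and Kong and Monteiro \cite{Kong} achieve $\OO(\eps^{-5/2})$ when regularized maximization in $y$ is available. Pan, Zheng and Li \cite{PanOpt} and Zhang, Xu and So \cite{ZXS} recently showed that the first-order complexity of NC-C problems has order $\eps^{-5/2}$. The method of \cite{ZXS} has a single loop and combines extragradient steps, dual momentum and a moving proximal center.

These methods need problem constants as input. Yang, Zhang and Xu \cite{Yang} made AGP completely parameter-free, with complexities $\OO(L^2\kappa^3\eps^{-2})$, $\OO(\eps^{-4})$ and $\OO(\eps^{-3})$ for the three classes. Ke, Mei and Zhang \cite{Ke} gave a parameter-free $\OO(\eps^{-5/2})$ method with several nested loops. We ask whether the AGP iteration is inherently slower than these methods, or has only been run with unsuitable step sizes.

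\subsection{Contributions}
Our starting point is the NC-L algorithm of \cite{Yang}. Its ascent step has a regularization weight $c$ and a proximal weight $\gamma$, and the authors take $\gamma$ proportional to $c$. The dual iterate is then close to a best response, and the descent step size is of order $c/L^2$. We take $\gamma$ of order $\sqrt{Lc}$, so that the dual iterate lags behind. The descent step size can then be enlarged by a factor of order $\sqrt{L/c}$. The resulting dynamics are oscillatory and weakly damped. Our main task is to prove that projections and nonlinear coupling cannot destabilize them.

The upper bounds below hold under Assumptions \ref{a1} and \ref{a2}. The second extends smoothness and concavity beyond the feasible set in one variable, and is automatic for NC-L problems.
\begin{itemize}
\item For NC-SC problems with blockwise constants $L_{11},L_{12},L_{22}$ and modulus $\mu$, AGP with step sizes $1/\beta$ and $1/\gamma\le1/\mu$ drives the stationarity residual to zero whenever
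\[
\gamma\gtrsim L_{22},\qquad \beta\gamma\gtrsim L_{12}^2,\qquad \beta/\gamma\gtrsim L_{11}/\mu
\]
(Theorem \ref{t1}). With proximal ascent the first condition is dropped. With gradient ascent all three are necessary when $L_{22}\ge4\mu$ and $L_{12}^2>\mu L_{11}$.
\item For NC-C problems with bounded $\Y$, AGP needs $\OO(\eps^{-5/2})$ iterations with proximal ascent and $\OO(\eps^{-5/2}+L_{22}\eps^{-3})$ with gradient ascent (Theorem \ref{t3}).
\item A restart rule makes the proximal variant completely parameter-free with no logarithmic loss (Theorem \ref{t4}). On NC-L problems it uses only function values, gradients and projections. To our knowledge it is the first parameter-free single-loop method with the rate $\eps^{-5/2}$ for that class.
\item No deterministic algorithm has a better rate, even on NC-L problems and even with proximal ascent steps (Theorem \ref{t5}).
\end{itemize}
Table \ref{tab} compares these results with earlier ones. The exponent $5/2$ was known; the new fact is that the unmodified iteration attains it. With gradient ascent and fixed $L_{22}>0$ our bound is $\OO(\eps^{-3})$, which improves on $\OO(\eps^{-4})$ but is not the optimal first-order rate. Our constants also involve the initial gradient, which the tuned methods of \cite{PanOpt,ZXS} avoid.

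\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|l|l|l|}\hline
Problem&Algorithm&Complexity&Ascent&Added devices&PF\\\hline
NC-C&PF-AGP-NC \cite{Yang}&$\eps^{-4}$&gradient&backtracking&yes\\
&Zhang et al.\ \cite{ZXS}&$\eps^{-5/2}$&gradient&extragradient, momentum&no\\
&Ke et al.\ \cite{Ke}&$\eps^{-5/2}$&gradient&accelerated inner loops&yes\\
&Kong--Monteiro \cite{Kong}&$\eps^{-5/2}$&proximal&accelerated inner loops&no\\
&\textbf{Algorithm \ref{alg1}}&$\eps^{-5/2}+L_{22}\eps^{-3}$&gradient&none&no\\
&\textbf{Algorithm \ref{alg1}}&$\eps^{-5/2}$&proximal&none&no\\
&\textbf{Algorithm \ref{alg2}}&$\eps^{-5/2}$&proximal&restarts&yes\\\hline
NC-L&PF-AGP-NL \cite{Yang}&$\eps^{-3}$&gradient&backtracking&yes\\
&\textbf{Algorithm \ref{alg2}}&$\eps^{-5/2}$&gradient&restarts&yes\\\hline
\end{tabular}
\caption{Dependence on $\eps$. PF means completely parameter-free.}\label{tab}
\end{table}

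\subsection{Organization}
Section \ref{s2} analyzes AGP with constant step sizes. Section \ref{s3} gives the parameter-free algorithm, Section \ref{s4} the lower bound, and Section \ref{s5} our conclusions.

\medskip\noindent\textbf{Notation.}
Norms are Euclidean. We write $\mathcal P_\X$ for the projection onto $\X$, $N_\X$ for its normal cone, and $t_+=\max\{t,0\}$, applied entrywise to vectors. For sequences on $\Z$, let $(w*z)_k=\sum_dw_dz_{k-d}$ and $\|z\|^2=\sum_k\|z_k\|^2$. The letter $C$ denotes a positive absolute constant that may change between occurrences. In the theorems, $\OO(\cdot)$ hides only absolute constants.

\section{Alternating gradient projection for the nonconvex-(strongly) concave setting}\label{s2}
Algorithm \ref{alg1} states the iteration. The gradient step \eqref{GA} is the one in \cite{XuAGP}. The proximal step \eqref{PA} is the one that \cite{Yang} uses for NC-L problems, and we apply it to general concave functions.

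\begin{algorithm}[ht]
\caption{AGP with constant step sizes}\label{alg1}
\textbf{Step 1:} Choose $(x_0,y_0)\in\X\times\Y$, $\beta,\gamma>0$ and one of the two ascent rules. Set $k=1$.

\textbf{Step 2:} Compute $x_k=\mathcal P_\X\big(x_{k-1}-\frac1\beta\nabla_xf(x_{k-1},y_{k-1})\big)$.

\textbf{Step 3:} Compute $y_k$ by the chosen rule:
\begin{align}
y_k&=\mathcal P_\Y\big(y_{k-1}+\tfrac1\gamma\nabla_yf(x_k,y_{k-1})\big),\tag{GA}\label{GA}\\
y_k&=\arg\max_{y\in\Y}\big\{f(x_k,y)-\tfrac\gamma2\|y-y_{k-1}\|^2\big\}.\tag{PA}\label{PA}
\end{align}
\textbf{Step 4:} Increase $k$ by one and return to Step 2.
\end{algorithm}

\begin{assumption}\label{a1}
There are $L_{11},L_{12}>0$ such that, for all $x,x'\in\X$ and $y,y'\in\Y$,
\begin{gather}
\|\nabla_xf(x,y)-\nabla_xf(x',y)\|\le L_{11}\|x-x'\|,\label{L11}\\
\|\nabla_xf(x,y)-\nabla_xf(x,y')\|\le L_{12}\|y-y'\|,\quad
\|\nabla_yf(x,y)-\nabla_yf(x',y)\|\le L_{12}\|x-x'\|.\notag
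\end{gather}
For some $\mu\ge0$, each $f(x,\cdot)$ with $x\in\X$ is $\mu$-strongly concave on $\Y$. If $\mu=0$, then $\Y$ is bounded. The function $\Phi(x)=\max_{y\in\Y}f(x,y)$ has a finite infimum $\Phi^*$ on $\X$.
\end{assumption}

\begin{assumption}\label{a2}
If \eqref{GA} is used, then for each $x\in\X$ the function $f(x,\cdot)$ is concave with $L_{22}$-Lipschitz gradient on $\R^m$. If \eqref{PA} is used, then one of the following holds:
\begin{itemize}
\item[(i)] inequality \eqref{L11} and the concavity of $f(x,\cdot)$ on $\Y$ hold for all $x,x'\in\R^n$;
\item[(ii)] $f$ has the form $g(x)+\ip{y}{F(x)}-h(y)$.
\end{itemize}
\end{assumption}
Rule \eqref{PA} needs no Lipschitz constant for $\nabla_yf(x,\cdot)$. For that rule we put $L_{22}=0$ in all formulas.

\begin{definition}
A pair $(u,v)$ is a residual of $f$ at $(x,y)\in\X\times\Y$ if
\[
u\in\nabla_xf(x,y)+N_\X(x),\qquad v\in-\nabla_yf(x,y)+N_\Y(y).
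\]
The point $(x,y)$ is $\eps$-stationary if it has a residual of norm at most $\eps$.
\end{definition}
Since projections are nonexpansive, the norm of a residual bounds the stationarity gap of \cite{XuAGP,Yang} for every choice of step sizes.

Let $\iota=1$ for \eqref{GA} and $\iota=0$ for \eqref{PA}. Write $z_k=(x_k,y_k)$, $s_k=(p_k,q_k)=z_k-z_{k-1}$ and $\xi_k=\nabla_yf(x_k,y_{k-\iota})$. The optimality conditions of Steps 2 and 3 are
\begin{equation}\label{opt}
-\nabla_xf(z_{k-1})-\beta p_k\in N_\X(x_k),\qquad \xi_k-\gamma q_k\in N_\Y(y_k).
\end{equation}
For $k\ge1$, a residual $r_k=(u_k,v_k)$ at $z_k$ is therefore given by
\begin{equation}\label{res}
u_k=\nabla_xf(z_k)-\nabla_xf(z_{k-1})-\beta p_k,\qquad v_k=\xi_k-\nabla_yf(z_k)-\gamma q_k .
\end{equation}
Let $r_0=(u_0,v_0)$ be any residual at $z_0$, and put
\[
R_k=\|u_k\|^2/\beta+\|v_k\|^2/\gamma,\qquad \Delta=\Phi(x_0)-\Phi^*.
\]

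\subsection{Nonconvex-strongly concave setting}
Let $\mu>0$. We study step sizes that satisfy
\begin{equation}\label{steps}
\mu\le\gamma,\qquad L_{22}\le\delta\gamma,\qquad L_{12}\le\delta\sqrt{\beta\gamma},\qquad L_{11}\gamma\le\delta\mu\beta,
\end{equation}
where $\delta\in(0,1/8]$ is an absolute constant to be fixed below. The constants $C$ do not depend on $\delta$.

\subsubsection{Complexity analysis}
In the variables $\sqrt\beta\,x$ and $\sqrt\gamma\,y$ both step sizes equal one. The constants become $L_{11}/\beta$, $L_{12}/\sqrt{\beta\gamma}$, $L_{22}/\gamma$ and $\mu/\gamma$, and $R_k$ is unchanged. Throughout the four lemmas below we therefore suppose that Assumptions \ref{a1} and \ref{a2} hold with
\begin{equation}\label{norm}
\beta=\gamma=1,\qquad \max\{L_{11},L_{12},L_{22}\}\le\delta .
\end{equation}
Fix $T\ge1$ and put
\[
P=\sum_{k=1}^T\|p_k\|^2,\qquad Q=\sum_{k=1}^T\|q_k\|^2,\qquad M=\max_{1\le k\le T}\|s_k\|.
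\]
We start with estimates that compare consecutive iterates, in the manner of \cite{XuAGP,Yang}.

\begin{lemma}\label{l1}
We have
\begin{align}
\|r_k+s_k\|&\le2\delta\|s_k\|&&(1\le k\le T),\label{e1}\\
\|s_{k+1}-s_k\|^2&\le\|s_k\|^2-\|s_{k+1}\|^2+5\delta M^2&&(1\le k<T),\label{e2}\\
f(z_T)-f(z_0)&\le-\tfrac34P+2Q+\tfrac12\|r_0\|^2.\label{e3}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{res}, $\|u_k+p_k\|\le\delta(\|p_k\|+\|q_k\|)$ and $\|v_k+q_k\|\le\delta\|q_k\|$. This gives \eqref{e1}.

Apply the monotonicity of normal cones to the residual $r_k$ and to \eqref{opt} at index $k+1$. We get
\[
\|s_{k+1}\|^2\le-\ip{r_k}{s_{k+1}}+\ip{\xi_{k+1}-\nabla_yf(z_k)}{q_{k+1}}.
\]
By concavity, $\ip{\xi_{k+1}}{q_{k+1}}\le\ip{\nabla_yf(x_{k+1},y_k)}{q_{k+1}}$ under both rules. The last term above is thus at most $\delta\|p_{k+1}\|\|q_{k+1}\|\le\delta M^2/2$. With \eqref{e1} we obtain $\|s_{k+1}\|^2\le\ip{s_k}{s_{k+1}}+\frac52\delta M^2$, which is \eqref{e2}.

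The descent step gives $f(x_k,y_{k-1})-f(z_{k-1})\le-(1-\delta/2)\|p_k\|^2$. Concavity and the inclusion $v_{k-1}+\nabla_yf(z_{k-1})\in N_\Y(y_{k-1})$ give
\[
f(z_k)-f(x_k,y_{k-1})\le\ip{\nabla_yf(x_k,y_{k-1})}{q_k}\le\|v_{k-1}\|\|q_k\|+\delta\|p_k\|\|q_k\|.
\]
Add the two bounds and sum over $k$. Young's inequality and $\|v_k\|^2\le2\|q_k\|^2$ for $k\ge1$ then yield \eqref{e3}.
\end{proof}

In view of \eqref{e3}, we must bound $Q$ by a small multiple of $P$. Comparing consecutive iterates does not suffice: it makes a relative error of order $\delta$ per step, whereas the damping $\mu$ can be arbitrarily small. We shall compare each iterate with a weighted average of all earlier and later ones. In control theory such weights are called Zames--Falb multipliers \cite{ZF}; see \cite{LRP,ZWLG} for multiplier methods in optimization. We choose them so that the error caused by alternation contains no low frequencies.

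\begin{lemma}\label{l2}
There are real sequences $w$ and $\phi$ on $\Z$, independent of the problem, with the following properties.
\begin{itemize}
\item[(a)] $\sum_dw_d=1$, $\sum_dd\,w_d=0$, and $C^{-1}(1+|d|)^{-5}\le w_d\le C(1+|d|)^{-5}$.
\item[(b)] The sequence $\phi$ is even and nonzero, has sum zero, and decays faster than any power. With $\psi_d=\phi_d-\phi_{d-1}$,
\[
\alpha_d:=\mathbf 1_{\{d=0\}}-\mathbf 1_{\{d=1\}}-w_d+w_{1-d}=(\phi*\psi)_d .
\]
\item[(c)] If a sequence of vectors $z$ has only finitely many nonzero increments $s_k=z_k-z_{k-1}$, then
\[
\sum_k\ip{s_k}{z_k-(w*z)_k}=\tfrac12\|\phi*s\|^2,\qquad\|\phi*z\|\le C\|\phi*s\|.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Fix an even $C^\infty$ function $\zeta:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. The function $\eta(t)=\frac1{2\pi}\int_\R(1-\zeta(\omega)^2)e^{it\omega}d\omega$ is a real, even Schwartz function. Fix $N\ge\max\{1,\int|\eta'|\}$.

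Let $\phi$ have Fourier series $\sum_d\phi_de^{-id\omega}=\zeta(N\omega)$ on $[-\pi,\pi]$. This function extends smoothly and periodically and vanishes at $0$, which gives the first sentence of (b). Put $\chi_d=\mathbf 1_{\{d=0\}}-(\phi*\phi)_d$. Then $\chi_d=\eta(d/N)/N$ and $\sum_d\chi_d=1$. The differences $\chi'_d=\chi_d-\chi_{d-1}$ satisfy $\chi'_{1-d}=-\chi'_d$ and $\sum_d|\chi'_d|\le N^{-1}\int|\eta'|\le1$. Hence $\sum_d(\chi'_d)_+\le1/2$, and there is $\lambda>0$ for which
\[
w_d=(\chi'_d)_++\lambda\,|d-\tfrac12|^{-5}
\]
has sum one. The bounds in (a) hold, and $w_d-w_{1-d}=\chi'_d$ is the identity in (b). Multiplying it by $d$ and summing gives $2\sum_dd\,w_d-1=-\sum_d\chi_d=-1$. This proves (a).

For (c), we may add a constant to $z$ so that $z_k=\sum_{j\le k}s_j$. Then $A_d=\sum_k\ip{s_k}{z_{k-d}}$ is the sum of $\ip{s_k}{s_j}$ over the pairs with $k-j\ge d$. By symmetry, $A_{1-d}$ is the sum over the remaining pairs. Thus $A_d+A_{1-d}$ does not depend on $d$, and
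\[
A_0-\sum_dw_dA_d=\tfrac12\sum_d\alpha_dA_d=\tfrac12\sum_k\ip{s_k}{(\phi*\phi*s)_k}=\tfrac12\|\phi*s\|^2 .
\]
Finally, $(\phi*z)_k=\sum_d\phi_d(z_{k-d}-z_k)$ is summable in $k$. Its Fourier series multiplied by $1-e^{-i\omega}$ is that of $\phi*s$, which vanishes for $|\omega|\le1/N$. Since $|1-e^{-i\omega}|\ge1/(2N)$ for $1/N\le|\omega|\le\pi$, Parseval's identity gives $\|\phi*z\|\le2N\|\phi*s\|$.
\end{proof}

To use these weights, we freeze the trajectory outside $[0,T]$. Set $z_k=z_0$ for $k<0$ and $z_k=z_T$ for $k>T$, and define $s_k$ and $\xi_k$ from this sequence for all $k\in\Z$. Put
\[
\sigma_k=-r_0\ \ (k\le0),\qquad\sigma_k=s_k\ \ (1\le k\le T),\qquad\sigma_k=-r_T\ \ (k>T).
\]
By the definition of a residual, \eqref{opt} holds for every $k\in\Z$ with $\sigma_k$ in place of $(p_k,q_k)$. The frozen indices contribute the boundary term
\[
E=\sum_{k\notin\{1,\dots,T\}}\ip{\sigma_k}{z_k-(w*z)_k}.
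\]

\begin{lemma}\label{l3}
If $\delta$ is a sufficiently small absolute constant, then $E+C^{-1}\mu Q\le CL_{11}P$.
\end{lemma}
\begin{proof}
We use two elementary facts. First, $\sum_k\|x_{k+i}-x_k\|^2\le i^2P$ for every $i\in\Z$. Second, a nonnegative function $\Theta$ with $\Lambda$-Lipschitz gradient on a whole Euclidean space satisfies $\|\nabla\Theta\|^2\le2\Lambda\Theta$. Consequently
\begin{equation}\label{self}
|\Theta(a')-\Theta(a)|\le t\,\Theta(a)+\frac\Lambda t\|a'-a\|^2\qquad(0<t\le1).
\end{equation}
Define
\[
V_k(y)=f(x_k,y_{k-\iota})+\ip{\xi_k}{y-y_{k-\iota}}-f(x_k,y),\qquad B_d=\sum_kV_k(y_{k-d}),\qquad B=\sum_d\frac{B_d}{(1+|d|)^5}.
\]
On $\Y$ the function $V_k$ is convex and at least $\frac\mu2\|y-y_{k-\iota}\|^2$. In particular $B_\iota=0$ and $B_{1-\iota}\ge\mu Q/2$.

\emph{Step 1: summing the optimality conditions.}
For all $k\in\Z$ and $(x,y)\in\X\times\Y$,
\begin{align*}
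\ip{\sigma_k}{z_k-(x,y)}&\le\ip{\nabla_xf(z_{k-1})}{x-x_k}+\ip{\xi_k}{y_k-y}\\
&\le[f(x,y_{k-1})-f(x_k,y_{k-1})]+[f(x_k,y_k)-f(x_k,y)]\\
&\quad+V_k(y_k)-V_k(y)+\tfrac{L_{11}}2\big(\|x-x_{k-1}\|^2+\|p_k\|^2\big).
\end{align*}
Take $(x,y)=z_{k-d}$, multiply by $w_d$, and sum over $k$ and $d$. All sums converge absolutely. Indeed, only finitely many distinct points occur, and for each $d$ every term vanishes outside $\OO(T+|d|)$ values of $k$. By telescoping,
\[
\sum_k\big[f(x_k,y_{k-1+d})-f(x_{k-d},y_{k-1})\big]=d\,\big(f(z_T)-f(z_0)\big).
\]
As $\sum_dd\,w_d=0$, we may replace $f(x_{k-d},y_{k-1})$ by $f(x_k,y_{k-(1-d)})$ in the sum. Lemma \ref{l2}(c) now gives
\[
\tfrac12\|\phi*s\|^2+E\le\sum_k\sum_d\alpha_df(x_k,y_{k-d})+B_0-\sum_dw_dB_d+CL_{11}P.
\]
Under \eqref{PA}, $B_0=0$. Under \eqref{GA}, $B_1=0$, so $B_0-\sum_dw_dB_d=\sum_d\alpha_dB_d-\sum_dw_{1-d}B_d$. Put $m_k=f(x_k,\cdot)+\iota V_k$. In both cases there is an absolute $c_0>0$ with
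\begin{equation}\label{main}
\tfrac12\|\phi*s\|^2+E+c_0B\le\Gamma+CL_{11}P,\qquad\Gamma:=\sum_k\sum_d\alpha_dm_k(y_{k-d}).
\end{equation}

\emph{Step 2: the principal part of $\Gamma$.}
Use $\alpha=\phi*\psi$ and shift the index $k$ to get
\[
\Gamma=\sum_k\sum_i\phi_i\sum_j\psi_j\,m_{k+i}(y_{k-j}).
\]
The rearrangement is valid because $\sum_j\psi_j=0$, so that $\sum_k|\sum_j\psi_jm_{k+i}(y_{k-j})|$ is bounded uniformly in $i$.

Write $\psi=\Psi(\pi^+-\pi^-)$, where $\Psi=\frac12\sum_j|\psi_j|>0$ and $\pi^\pm=(\pm\psi)_+/\Psi$ are probability distributions. Define
\[
y_k^\pm=(\pi^\pm*y)_k\in\Y,\qquad H_k(x)=\Psi\big[f(x,y_k^+)-f(x,y_k^-)\big].
\]
Then $\Psi(y_k^+-y_k^-)=(\phi*q)_k$. On $\X$, the gradient of $H_k$ is therefore bounded by $L_{12}\|(\phi*q)_k\|$ and is $2\Psi L_{11}$-Lipschitz. Expand $H_k$ at $x_k$ and use that $\phi$ is even with sum zero:
\[
\sum_i\phi_iH_k(x_{k+i})\le L_{12}\|(\phi*q)_k\|\,\|(\phi*x)_k\|+\Psi L_{11}\sum_i|\phi_i|\|x_{k+i}-x_k\|^2.
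\]
By Lemma \ref{l2}(c), $\|\phi*x\|\le C\|\phi*p\|$. Summing over $k$ yields
\begin{equation}\label{gam}
\Gamma\le C\delta\|\phi*s\|^2+CL_{11}P+\Gamma',\qquad\Gamma':=\sum_k\sum_i\phi_ie_{k,i},
\end{equation}
where $e_{k,i}=\sum_j\psi_jm_{k+i}(y_{k-j})-H_k(x_{k+i})$.

\emph{Step 3: the remainder under \eqref{GA}.}
Here each $m_k$ is affine, so $e_{k,i}=\Psi[V_{k+i}(y_k^+)-V_{k+i}(y_k^-)]$. By Assumption \ref{a2}, inequality \eqref{self} applies to $V_{k+i}$ with $\Lambda=L_{22}\le\delta$. Together with Jensen's inequality for $V_{k+i}(y_k^-)$, it gives
\[
|e_{k,i}|\le t\sum_j|\psi_j|V_{k+i}(y_{k-j})+\frac\delta{t\Psi}\|(\phi*q)_k\|^2.
\]
Since $\phi$ and $\psi$ decay rapidly, $\sum_{i,j}|\phi_i||\psi_j|B_{i+j}\le CB$. Hence $\Gamma'\le CtB+C(\delta/t)\|\phi*s\|^2$.

\emph{Step 4: the remainder under \eqref{PA}.}
Here $e_{k,i}=\Psi[J_k^-(x_{k+i})-J_k^+(x_{k+i})]$, where
\[
J_k^\pm(x)=f(x,y_k^\pm)-\sum_j\pi_j^\pm f(x,y_{k-j}).
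\]
In case (ii) of Assumption \ref{a2} these functions are constant, so $\Gamma'=0$. In case (i) they are nonnegative on $\R^n$ by concavity and have $2L_{11}$-Lipschitz gradients. Moreover
\[
J_k^\pm(x_k)=\sum_j\pi_j^\pm V_k(y_{k-j})-V_k(y_k^\pm)\le\sum_j\pi_j^\pm V_k(y_{k-j}).
\]
By $\sum_i\phi_i=0$ and \eqref{self},
\[
\Big|\sum_i\phi_iJ_k^\pm(x_{k+i})\Big|\le\sum_i|\phi_i|\Big(tJ_k^\pm(x_k)+\frac{2L_{11}}t\|x_{k+i}-x_k\|^2\Big).
\]
Summing over $k$ gives $\Gamma'\le CtB+C(L_{11}/t)P$.

\emph{Step 5: absorption.}
Insert \eqref{gam} and the bound on $\Gamma'$ into \eqref{main}. Fix an absolute $t\in(0,1]$ with $Ct\le c_0/2$. Then take $\delta$ so small that the coefficient of $\|\phi*s\|^2$ on the right is at most $1/2$. What remains is $E+c_0B/2\le CL_{11}P$, and $B\ge\mu Q/64$.
\end{proof}

The boundary term has no fixed sign. Its terminal part is positive, however, when the last step is the longest one, and this is enough.

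\begin{lemma}\label{l4}
There is an absolute constant $C_1$ such that, for all sufficiently small $\delta$ and all $T\ge1$,
\[
M^2+\mu Q\le C_1\big(\|r_0\|^2+L_{11}P\big).
\]
\end{lemma}
\begin{proof}
Write each $z_k-z_{k-d}$ as a sum of increments and count how often each increment occurs. This gives $E=E_0+E_1$ with
\[
E_0=\sum_{j=1}^T\tau'_j\ip{r_0}{s_j},\qquad E_1=\sum_{j=0}^{T-1}\tau_j\ip{-r_T}{s_{T-j}},
\]
where $\tau'_j=\sum_dw_d(1-j-d)_+$ and $\tau_j=\sum_dw_d(d-j-1)_+$. By Lemma \ref{l2}(a), $\tau_0>0$, and the series $\sum_{j\ge1}\tau_j'$ and $\sum_{j\ge0}(1+j)\tau_j$ converge. With \eqref{e1} we get
\begin{equation}\label{bd}
|E_0|\le C\|r_0\|M,\qquad|E_1|\le CM^2.
\end{equation}

Suppose first that $\|s_T\|=M$. For $0\le j<T$, summing \eqref{e2} gives $\sum_{k=T-j}^{T-1}\|s_{k+1}-s_k\|^2\le5\delta jM^2$. Hence $\|s_T-s_{T-j}\|\le j\sqrt{5\delta}\,M$, and by \eqref{e1},
\[
\ip{-r_T}{s_{T-j}}\ge\big(1-2\delta-j\sqrt{5\delta}\big)M^2 .
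\]
For small $\delta$ it follows that
\[
E_1\ge\Big(\tau_0-\sum_{j\ge0}\tau_j\big(2\delta+j\sqrt{5\delta}\big)\Big)M^2\ge\frac{\tau_0}2M^2.
\]
Lemma \ref{l3} and \eqref{bd} give $M^2\le C\|r_0\|M+CL_{11}P$, and therefore
\begin{equation}\label{M}
M^2\le C(\|r_0\|^2+L_{11}P).
\end{equation}

For general $T$, apply this argument with the horizon $T'\le T$ at which $\|s_{T'}\|=M$. Since $P$ is nondecreasing in the horizon, \eqref{M} still holds. Lemma \ref{l3} at horizon $T$ and \eqref{bd} now give $\mu Q\le C(L_{11}P+\|r_0\|M+M^2)$. Combining this with \eqref{M} proves the lemma.
\end{proof}

We now return to general $\beta$ and $\gamma$.

\begin{theorem}\label{t1}
There are absolute constants $\delta\in(0,1/8]$ and $C_0\ge1$ with the following property. Suppose that Assumptions \ref{a1} and \ref{a2} hold with $\mu>0$ and that $\beta,\gamma$ satisfy \eqref{steps}. Then for every $T\ge1$, Algorithm \ref{alg1} satisfies
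\begin{equation}\label{lyap}
f(z_T)+\frac\gamma\mu R_T+\frac14\sum_{k=1}^TR_k\le f(z_0)+C_0\frac\gamma\mu R_0 .
\end{equation}
In particular, $\sum_{k\ge1}R_k\le4(\Delta+C_0\gamma R_0/\mu)$.
\end{theorem}
\begin{proof}
Rescale as before. Then \eqref{norm} holds, $\mu\le1$, $L_{11}\le\delta\mu$ and $R_k=\|r_k\|^2$. By \eqref{e1}, $R_k\le2\|s_k\|^2$ for $k\ge1$. Using \eqref{e3} and then Lemma \ref{l4}, we find
\begin{align*}
f(z_T)-f(z_0)+\frac{R_T}\mu+\frac14\sum_{k=1}^TR_k
&\le-\frac P4+\frac3\mu(M^2+\mu Q)+\frac{R_0}2\\
&\le-\Big(\frac14-3C_1\delta\Big)P+\frac{3C_1+1}\mu R_0 .
\end{align*}
Taking $\delta\le1/(12C_1)$ and $C_0=3C_1+1$ proves \eqref{lyap}. In the original variables, strong concavity gives
\begin{equation}\label{gap}
\Phi(x_T)\le f(z_T)+\frac{\|v_T\|^2}{2\mu}.
\end{equation}
Thus $f(z_T)+\gamma R_T/\mu\ge\Phi^*$, and the last claim follows.
\end{proof}

\begin{theorem}\label{t2}
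Suppose that Assumptions \ref{a1} and \ref{a2} hold with $0<\mu\le L_{11}$. Choose
\begin{equation}\label{choice}
\gamma=\max\Big\{\mu,\ \frac{L_{22}}\delta,\ L_{12}\sqrt{\frac\mu{\delta L_{11}}}\Big\},\qquad\beta=\frac{L_{11}\gamma}{\delta\mu}.
\end{equation}
Then for every $\eps>0$, Algorithm \ref{alg1} reaches an iterate with $\|r_k\|^2\le\beta R_k\le\eps^2$ within
\[
\OO\left(1+\Big(L_{11}+\frac{L_{11}L_{22}}\mu+L_{12}\sqrt{\frac{L_{11}}\mu}\Big)\frac{\Delta+\|u_0\|^2/L_{11}+\|v_0\|^2/\mu}{\eps^2}\right)
\]
iterations.
\end{theorem}
\begin{proof}
The choice \eqref{choice} satisfies \eqref{steps} and $\beta\ge\gamma$. Also $\gamma R_0/\mu=\delta\|u_0\|^2/L_{11}+\|v_0\|^2/\mu$. Theorem \ref{t1} gives $\min_{1\le k\le T}\beta R_k\le4\beta(\Delta+C_0\gamma R_0/\mu)/T$, which implies the bound.
\end{proof}

For $L_{11}=L_{12}=L$, the factor in large parentheses has order $L\sqrt{L/\mu}$ under \eqref{PA}. The same holds under \eqref{GA} whenever $L_{22}\le\sqrt{L\mu}$.

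\begin{remark}\label{sharp}
For \eqref{GA}, the conditions \eqref{steps} are necessary up to constants when $L_{22}\ge4\mu$ and $L_{12}^2>\mu L_{11}$. On $\R\times\R^2$ consider
\[
f(x,(y,y'))=-\tfrac{L_{11}}2x^2+L_{12}xy-\tfrac\mu2y^2-\tfrac{L_{22}}2y'^2 .
\]
Here $\Phi$ is strongly convex and the origin is the only stationary point. Suppose that AGP converges from every start. The $y'$ coordinate forces $L_{22}<2\gamma$, so $\theta:=\mu/\gamma<1/2$. Put $a=L_{11}/\beta$ and $b=L_{12}^2/(\beta\gamma)$. The iteration matrix in $(x,y)$ has determinant $(1+a)(1-\theta)$ and trace $2+a-\theta-b$. Its determinant must be less than one, so $a<2\theta$. Its characteristic polynomial must be positive at $-1$, so $b<(2+a)(2-\theta)<6$. In this regime, constraints and nonlinearity thus cost only constant factors in the step-size conditions, and the order of $\beta$ in \eqref{choice} cannot be reduced.
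\end{remark}

\subsection{Nonconvex-concave setting}
From now on $\Y$ has diameter at most $D<\infty$, and $L\ge\max\{L_{11},L_{12}\}$. Put
\[
G=\max_{y\in\Y}\|\nabla_xf(x_0,y)\|,\qquad\Delta_0=\Delta+G^2/L .
\]
As in \cite{XuAGP}, we run the iteration on a regularized function
\[
f_c(x,y)=f(x,y)-\tfrac c2\|y-\bar y\|^2,\qquad\bar y\in\Y .
\]
It satisfies our assumptions with $\mu=c$; under \eqref{GA}, $L_{22}$ becomes $L_{22}+c$. Its value function obeys $\Phi-cD^2/2\le\Phi_c\le\Phi$.

In this subsection we take $\bar y=y_0$, where $y_0$ is chosen so that $f$ has a residual at $(x_0,y_0)$ with $\|v_0\|\le cD$. One proximal ascent step with weight $c$ at $x_0$ produces such a point. So do $\OO(1+L_{22}/c)$ projected gradient steps on $f(x_0,\cdot)$ with step size $1/(L_{22}+c)$, because the least residual in $k$ such steps is $\OO((L_{22}+c)D/k)$ \cite[Chapter 10]{Beck}. This cost is dominated by the bounds below.

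We also consider the gradient norm of the Moreau envelope of $\Phi$. It equals $2L\|x-\hat x\|$, where $\hat x$ minimizes $\Phi+L\|\cdot-x\|^2$ over $\X$.

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and $0<\eps\le LD$. Run Algorithm \ref{alg1} on $f_c$ from the point just described, using the step sizes \eqref{choice} for $f_c$ with $L_{11}=L_{12}=L$ and $\mu=c$.
\begin{itemize}
\item[(a)] If $c=\eps/(2D)$, it reaches an $\eps$-stationary point of $f$ within
\[
\OO\left(\Big(\frac{L^{3/2}D^{1/2}}{\eps^{5/2}}+\frac{LL_{22}D}{\eps^3}\Big)(\Delta_0+\eps D)\right)\quad\text{iterations.}
\]
\item[(b)] If $c=\eps^2/(8LD^2)$, it reaches an iterate with $2L\|x_k-\hat x_k\|\le\eps$ within
\[
\OO\left(\Big(\frac{L^2D}{\eps^3}+\frac{L^2L_{22}D^2}{\eps^4}\Big)\Big(\Delta_0+\frac{\eps^2}L\Big)\right)\quad\text{iterations.}
\]
\end{itemize}
The terms with $L_{22}$ are absent under \eqref{PA} and for NC-L problems.
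\end{theorem}
\begin{proof}
In both cases $c\le L$. Apply Theorem \ref{t2} to $f_c$ with $u_0=\nabla_xf(z_0)$. It gives an index
\[
k=\OO\Big(1+\big(L\sqrt{L/c}+LL_{22}/c\big)(\Delta_0+cD^2)/\eps^2\Big)
\]
with $\beta R_k\le\eps^2/8$. These are the stated iteration counts. Since $\beta/\gamma\ge L/c$,
\begin{equation}\label{small}
\|u_k\|^2+(L/c)\|v_k\|^2\le\eps^2/8 .
\end{equation}
The pair $(u_k,v_k-c(y_k-\bar y))$ is a residual of $f$. In case (a) its norm is at most $\eps/\sqrt8+cD\le\eps$.

For (b), put $\varrho=\|x_k-\hat x_k\|$. The objective that defines $\hat x_k$ is $L$-strongly convex, so $\Phi(x_k)\ge\Phi(\hat x_k)+\frac32L\varrho^2$. Also
\[
\Phi(\hat x_k)\ge f(\hat x_k,y_k)\ge f(z_k)-\|u_k\|\varrho-\tfrac L2\varrho^2.
\]
Hence $L\varrho^2\le2(\Phi(x_k)-f(z_k))+\|u_k\|^2/L$. Inequality \eqref{gap} for $f_c$ gives $\Phi(x_k)-f(z_k)\le\|v_k\|^2/(2c)+cD^2/2$. With \eqref{small} we conclude that $4L^2\varrho^2\le\eps^2/2+4LcD^2=\eps^2$.
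\end{proof}

\section{A completely parameter-free single-loop algorithm}\label{s3}
Every term of \eqref{lyap} can be computed during the run. We use this inequality as the only test of a smoothness estimate $\ell$, and we lower $c$ when the regularized problem is solved but the original one is not. Restarting with a doubled estimate is a standard device, used also in \cite[Appendix A]{Yang} and \cite{Ke}. Algorithm \ref{alg2} gives the details.

\begin{algorithm}[ht]
\caption{Parameter-free AGP with proximal ascent}\label{alg2}
\textbf{Step 1:} Choose $x_0\in\X$, $\bar y\in\Y$, $\ell_0>0$ and the tolerance $\eps>0$. Set $\ell=c=\ell_0$.

\textbf{Step 2:} Set $k=1$, $\gamma=\sqrt{\ell c}$, $\beta=\ell\sqrt{\ell/c}$, and
\[
y_0=\arg\max_{y\in\Y}f_c(x_0,y),\qquad W=f_c(x_0,y_0)+C_0\|\nabla_xf(x_0,y_0)\|^2/\ell .
\]
\textbf{Step 3:} Compute $(x_k,y_k)$ by one iteration of Algorithm \ref{alg1} on $f_c$ with rule \eqref{PA}. Compute $u_k$, $v_k$ and $R_k$ for $f_c$, and replace $W$ by $W-R_k/4$.

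\textbf{Step 4:} Apply the first case that holds.
\begin{itemize}
\item[(a)] If $\|u_k\|^2+\|v_k-c(y_k-\bar y)\|^2\le\eps^2$, output $(x_k,y_k)$.
\item[(b)] If $f_c(x_k,y_k)+\|v_k\|^2/c>W$, double $\ell$ and go to Step 2.
\item[(c)] If $\beta R_k\le\eps^2/4$, halve $c$ and go to Step 2.
\item[(d)] Otherwise increase $k$ by one and go to Step 3.
\end{itemize}
\end{algorithm}

Each execution of Step 2 or 3 costs one function value, one evaluation of $\nabla_xf$, one proximal ascent step and at most one projection onto $\X$. For an NC-L problem the ascent step in Step 3 is
\[
y_k=\mathcal P_\Y\Big(y_{k-1}+\frac{\nabla_yf(x_k,y_{k-1})-c(y_{k-1}-\bar y)}{\gamma+c}\Big),
\]
which is the ordinary AGP update. Likewise $y_0=\mathcal P_\Y(\bar y+\nabla_yf(x_0,\bar y)/c)$.

\subsection{Complexity analysis}
\begin{theorem}\label{t4}
Suppose that Assumptions \ref{a1} and \ref{a2} hold for rule \eqref{PA} and that $\Y$ has diameter at most $D$. Let $L\ge\max\{L_{11},L_{12},\ell_0\}$ and $0<\eps\le\ell_0D$. Then Algorithm \ref{alg2} outputs an $\eps$-stationary point of $f$ after
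\[
\OO\left(\frac{L^{3/2}D^{1/2}\Delta_0}{\eps^{5/2}}+\frac{L^2D^2}{\eps^2}\right)
\]
executions of Steps 2 and 3 in total.
\end{theorem}
\begin{proof}
The test in (a) measures a residual of $f$, so any output is $\eps$-stationary. Throughout the run we have $c\le\gamma\le\beta$, $\beta\gamma=\ell^2$ and $c\beta/\gamma=\ell$.

If $\ell\ge L/\delta$, then \eqref{steps} holds for $f_c$. By the choice of $y_0$, the pair $(\nabla_xf(z_0),0)$ is a residual of $f_c$ at $z_0$, and for it $\gamma R_0/c=\|\nabla_xf(z_0)\|^2/\ell$. Inequality \eqref{lyap} then excludes case (b). Thus $\ell\le2L/\delta$ at all times.

In case (c) we have $\|(u_k,v_k)\|\le\eps/2$ while (a) fails, so $cD>\eps/2$ before the halving. Thus $c\ge\eps/(4D)$ at all times.

Fix a pair $(\ell,c)$, and suppose that its first $K\ge1$ iterations all end in case (d). By \eqref{gap} for $f_c$ and the failure of (b) and (c),
\[
\Phi^*-\frac{cD^2}2\le f_c(z_K)+\frac{\|v_K\|^2}c\le W\le\Phi(x_0)+\frac{C_0G^2}\ell-\frac{K\eps^2}{16\beta}.
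\]
This pair therefore accounts for at most
\[
\sqrt{\frac\ell c}\left(2+\frac{16\ell\Delta+16C_0G^2+8\ell cD^2}{\eps^2}\right)
\]
executions. No pair is used twice, and both parameters range over geometric progressions. Summing over all possible pairs gives
\[
\sum\ell^{1/2}c^{-1/2}\le C\sqrt{LD/\eps},\qquad\sum\ell^{3/2}c^{-1/2}\le CL\sqrt{LD/\eps},\qquad\sum\ell^{3/2}c^{1/2}\le CL^2 .
\]
Since $\sqrt{LD/\eps}\le L^2D^2/\eps^2$, the bound follows.
\end{proof}

\begin{remark}
The algorithm uses none of $L_{11}$, $L_{12}$, $D$ and $\Phi^*$, and it restarts $\OO(1+\log(LD/\eps))$ times. We have not computed the absolute constant $C_0$. To avoid it, replace $C_0$ in Step 2 by $1+\log_2(\ell/\ell_0)$. The same proof then gives $\ell\le\max\{2L/\delta,2^{C_0}\ell_0\}$, and the bound holds with $G^2$ multiplied by $1+\log_2(L/\ell_0)$.
\end{remark}

\section{A lower bound for nonconvex-linear minimax problems}\label{s4}
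The lower bounds of \cite{PanOpt,ZXS} are stated for the NC-C class with a first-order oracle. We need one that covers the NC-L class and proximal ascent steps, so we give a short proof. It uses alternating primal-dual chains, as those papers do, and the resisting oracle of \cite{Carmon}.

An algorithm knows $\X$ and $\Y$. In one query it may obtain either $f$ and $\nabla f$ at a feasible point, or the result of a proximal ascent step with any center and weight.

\begin{theorem}\label{t5}
There is an absolute constant $c_1>0$ with the following property. Let $L,D>0$, $\bar\Delta\ge LD^2$ and $0<\eps\le c_1LD$. For every deterministic algorithm there is an NC-L problem on which it needs at least
\[
c_1L^{3/2}D^{1/2}\bar\Delta\,\eps^{-5/2}
\]
queries to output an $\eps$-stationary point. In this problem $\X$ is a Euclidean space of sufficiently large dimension, $\Y$ is a ball of diameter at most $D$, Assumption \ref{a1} holds with $L_{11}=L_{12}=L$, and $\Delta_0\le\bar\Delta$ at $x_0=0$.
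\end{theorem}
\begin{proof}
On an NC-L problem a proximal ascent step can be computed from one gradient. It suffices to treat first-order queries.

\emph{Step 1: the instance.}
Fix integers $K,N\ge1$. Let $\Lambda$ be a smooth nondecreasing function with $\Lambda=0$ on $(-\infty,0]$, $\Lambda(1/2)=1/2$ and $\Lambda=1$ on $[1,\infty)$. Let $S:\R\to[0,8]$ be smooth and nonincreasing, with $S'=-1$ on $[-3,3]$ and $S'=0$ outside $[-4,4]$. For $t\in\R^K$ put
\[
H(t)=\max\{\ip\nu t-\tfrac12\|\nu\|^2:\ \nu\ge0,\ \|\nu\|\le N\}.
\]
Then $0\le H(t)\le N\|t_+\|$, and $\nabla H(t)=t_+/\max\{1,\|t_+\|/N\}$ is $1$-Lipschitz. For $a,b\in\R^K$, with $b_0=1$, define
\[
g(a,b)=\sum_{i=1}^K\Big[\Lambda(b_{i-1})(1-\Lambda(b_i))S(a_i)-8\Lambda(b_i)+\tfrac12(|b_i|-2)_+^2\Big]-H(a-2\cdot\mathbf1)+H(-a-2\cdot\mathbf1).
\]
Each variable occurs in at most two summands, so $\nabla g$ is $\ell_*$-Lipschitz for an absolute constant $\ell_*\ge2$.

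The primal variable $x$ consists of $a$, $b$ and numbers $t_{i,j}$ for $1\le i\le K$, $1\le j<N$. With $t_{i,0}=a_i/\sqrt N$ and $t_{i,N}=b_i/\sqrt N$, set
\[
f(x,y)=g(a,b)+\ip y{Ax},\qquad(Ax)_{i,j}=t_{i,j-1}-t_{i,j}\quad(1\le j\le N).
\]
Then $\|A\|\le2$ and $\|a-b\|\le N\|Ax\|$. For matrices $U,V$ with orthonormal columns, let $\tilde f(\tilde x,\tilde y)=f(U^\top\tilde x,V^\top\tilde y)$, where $\tilde x$ is unconstrained and $\|\tilde y\|\le5N^2$.

The value function of $\tilde f$ is $g(a,b)+5N^2\|Ax\|$ with $x=U^\top\tilde x$. It is at most $8$ at the origin. It is at least $-8K-N^2/2$ everywhere, because
\[
H(a-2\cdot\mathbf1)\le N\|a-b\|+\tfrac12N^2+\tfrac12\|(|b|-2)_+\|^2.
\]
The initial gap is thus at most $16K+N^2/2$.

\emph{Step 2: no $1/8$-stationary point has $b_K=0$.}
Suppose that $(\tilde x,\tilde y)$ is such a point. Put $x=U^\top\tilde x$, $y=V^\top\tilde y$ and $u=\nabla_xf(x,y)$, so that $\|u\|\le1/8$. The $i$-th block $u_i$ of $u$ has entries
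\[
\partial_{a_i}g+\frac{y_{i,1}}{\sqrt N},\qquad y_{i,j+1}-y_{i,j}\ \ (1\le j<N),\qquad\partial_{b_i}g-\frac{y_{i,N}}{\sqrt N}.
\]
Let $\rho=\nabla_ag+\nabla_bg$. Telescoping and the Cauchy--Schwarz inequality give $|\rho_i|\le\sqrt3\|u_i\|$ and $|y_{i,j}|\le\sqrt N(|\partial_{a_i}g|+\sqrt2\|u_i\|)$. Hence
\begin{equation}\label{lb1}
\|\rho\|<\tfrac14,\qquad\|y\|\le N\big(\|\nabla_ag\|+\tfrac14\big).
\end{equation}
Write $\nabla_ag=-e-\eta$, where
\[
e_i=\Lambda(b_{i-1})(1-\Lambda(b_i))|S'(a_i)|,\qquad\eta=\nabla H(a-2\cdot\mathbf1)+\nabla H(-a-2\cdot\mathbf1).
\]
Both vectors are nonnegative, and $\|\eta\|\le2N$. Since $0\le S\le8$, we have $\partial_{b_i}g=-e'_i+\operatorname{sign}(b_i)(|b_i|-2)_+$ with $e'_i\ge0$. If $b_i\ge1$, then $e_i=e_i'=0$, so $(|b_i|-2)_+\le|\rho_i|+\eta_i$. Otherwise all terms of $\rho_i$ are nonpositive, so
\begin{equation}\label{lb2}
e_i+\eta_i+(|b_i|-2)_+\le|\rho_i|\qquad\text{if }b_i<1 .
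\end{equation}
It follows that $\|e\|\le1/4$ and $\|(|b|-2)_+\|\le2N+1/4$. By \eqref{lb1}, $\|y\|\le3N^2$.

Dual stationarity provides $\lambda\ge0$ with $\|\lambda\tilde y-VAx\|\le1/8$, where $\lambda=0$ unless $\|\tilde y\|=5N^2$. Thus $\|\lambda y-Ax\|\le1/8$ and $\lambda\|\tilde y-Vy\|\le1/8$. If $\lambda>0$, then $\|\tilde y-Vy\|\ge4N^2\ge\|y\|$. In either case $\|Ax\|\le1/4$. Therefore
\[
\|(|a|-2)_+\|\le\|(|b|-2)_+\|+\|a-b\|\le3N,
\]
and so $\eta_i\ge(|a_i|-2)_+/3$ for every $i$.

Let $i\ge1$ be the first index with $b_i<1/2$. If $|a_i|\le3$, then $e_i\ge1/4$. Otherwise $\eta_i\ge1/3$. Both alternatives contradict \eqref{lb1} and \eqref{lb2}.

\emph{Step 3: the resisting oracle.}
Order the $n_*=K(2N+1)$ coordinates as
\[
a_1,\ y_{1,1},\ t_{1,1},\ y_{1,2},\ \dots,\ y_{1,N},\ b_1,\ a_2,\ \dots,\ b_K .
\]
Since $\Lambda(0)=\Lambda'(0)=0$, the gradient of $f$ at a point supported on the first $j-1$ coordinates is supported on the first $j$.

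Let $U$ and $V$ have $2n_*$ rows. After the $j$-th query, choose the column of $U$ or $V$ that belongs to the $j$-th coordinate. Take it orthogonal to the earlier columns of that matrix and to the corresponding parts of the first $j$ queries. The $j$-th query is then supported on the first $j-1$ coordinates, and its answer depends only on columns already chosen. Count the output as one more query. An algorithm that makes fewer than $n_*$ queries outputs a point with $b_K=0$, which is not $1/8$-stationary.

\emph{Step 4: scaling.}
Put $\varsigma=8\ell_*\eps/L$, and use the function $8\eps\varsigma\tilde f(\tilde x/\varsigma,\tilde y/\varsigma)$ with the dual ball of radius $5N^2\varsigma$. Its constants $L_{11},L_{12}$ are at most $L$, and its $\eps$-stationary points correspond to the $1/8$-stationary points of $\tilde f$. Take
\[
N=\big\lfloor\sqrt{D/(10\varsigma)}\big\rfloor,\qquad K=\big\lfloor\bar\Delta/(512\,\eps\varsigma)\big\rfloor .
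\]
Both are positive when $c_1$ is small. The dual diameter is at most $D$, and $\Delta\le\bar\Delta/4+\eps D\le\bar\Delta/2$. Since $\|\nabla g(0)\|=1$, we have $G\le8\eps+LD/2$, and so $G^2/L\le\bar\Delta/2$. Finally, $n_*\ge KN\ge c_1L^{3/2}D^{1/2}\bar\Delta\eps^{-5/2}$ for small $c_1$.
\end{proof}

\begin{remark}
When $\bar\Delta\ge LD^2$ and $\eps\le LD$, the second term in Theorem \ref{t4} is at most $L^{3/2}D^{1/2}\bar\Delta\eps^{-5/2}$. Hence for $\eps/D\le\ell_0\le L$, Theorems \ref{t4} and \ref{t5} agree up to an absolute constant throughout the range of Theorem \ref{t5}. In that range Algorithm \ref{alg2} is optimal among deterministic first-order methods on NC-L problems. It is also optimal among deterministic methods with proximal ascent on the NC-C problems covered by Assumption \ref{a2}.
\end{remark}

\section{Conclusions}\label{s5}
Under Assumptions \ref{a1} and \ref{a2}, letting the dual iterate lag behind the best response accelerates AGP, in spite of constraints and nonlinear coupling. With a bounded dual set, the iteration attains the optimal deterministic rate $\eps^{-5/2}$ on NC-L problems, and on NC-C problems when the ascent step is proximal. A restart rule based on one computable inequality removes the need for problem constants.

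For gradient ascent on general NC-C problems our bound is $\OO(\eps^{-3})$, and Remark \ref{sharp} shows that the constant descent step behind it cannot be enlarged by more than a constant factor. We have not optimized $\delta$ and $C_0$, and we do not know whether the requirements of Assumption \ref{a2} outside the feasible set can be removed.

\begin{thebibliography}{99}\small
\bibitem{Bailey} J.~P. Bailey, G. Gidel and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. \emph{COLT}, 2020.
\bibitem{Beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.
\bibitem{Carmon} Y. Carmon, J.~C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184, 2020.
\bibitem{Ke} S. Ke, S. Mei and J. Zhang. Efficient parameter-free first-order methods for nonsmooth composite minimax optimization. arXiv:2609.25752, 2026.
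\bibitem{Kong} W. Kong and R.~D.~C. Monteiro. An accelerated inexact proximal point method for solving nonconvex-concave min-max problems. \emph{SIAM J. Optim.}, 31, 2021.
\bibitem{Lee} J. Lee, H. Cho and C. Yun. Fundamental benefit of alternating updates in minimax optimization. \emph{ICML}, 2024.
\bibitem{LRP} L. Lessard, B. Recht and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM J. Optim.}, 26, 2016.
\bibitem{LiLocal} H. Li, F. Farnia, S. Das and A. Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. \emph{ICML}, 2022.
\bibitem{LiTight} J. Li, M. Nagarajan, S. Pan and N. Zhang. Smoothing meets perturbation: unified and tight analysis for nonconvex-concave minimax optimization. arXiv:2602.14185, 2026.
\bibitem{LinGDA} T. Lin, C. Jin and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020.
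\bibitem{LinOpt} T. Lin, C. Jin and M.~I. Jordan. Near-optimal algorithms for minimax optimization. \emph{COLT}, 2020.
\bibitem{Lu} S. Lu, I. Tsaknakis, M. Hong and Y. Chen. Hybrid block successive approximation for one-sided non-convex min-max problems: algorithms and applications. \emph{IEEE Trans. Signal Process.}, 68, 2020.
\bibitem{Nan} T. Nan, G. Iyengar, C. Kroer and S. Das Gupta. AltGDA achieves global $O(1/T)$ ergodic convergence in matrix games. arXiv:2609.32995, 2026.
\bibitem{Ostrovskii} D.~M. Ostrovskii, A. Lowy and M. Razaviyayn. Efficient search of first-order Nash equilibria in nonconvex-concave smooth min-max problems. \emph{SIAM J. Optim.}, 31, 2021.
\bibitem{PanOpt} S. Pan, T. Zheng and J. Li. Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization. arXiv:2609.14235, 2026.
\bibitem{PanNL} W. Pan, J. Shen and Z. Xu. An efficient algorithm for nonconvex-linear minimax optimization problem and its application in solving weighted maximin dispersion problem. \emph{Comput. Optim. Appl.}, 78, 2021.
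\bibitem{Tyurin} A. Tyurin, Q. Pham, V. Khrulkov and I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872, 2026.
\bibitem{XuAGP} Z. Xu, H. Zhang, Y. Xu and G. Lan. A unified single-loop alternating gradient projection algorithm for nonconvex-concave and convex-nonconcave minimax problems. \emph{Math. Program.}, 201, 2023.
\bibitem{Yang} J. Yang, H. Zhang and Z. Xu. Completely parameter-free single-loop algorithms for nonconvex-concave minimax problems. arXiv:2407.21372, 2024.
\bibitem{ZF} G. Zames and P.~L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control}, 6, 1968.
\bibitem{ZWLG} G. Zhang, Y. Wang, L. Lessard and R. Grosse. Near-optimal local convergence of alternating gradient descent-ascent for minimax optimization. \emph{AISTATS}, 2022.
\bibitem{ZXS} M. Zhang, Z. Xu and A.~M.-C. So. A single-loop method with optimal leading-order oracle complexity for optimization and game stationarity in nonconvex-concave minimax optimization. arXiv:2609.17973, 2026.
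\end{thebibliography}
\end{document}
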